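# Rank Governs Typical Sparse Ridge Regression: The Exact Integrality Gap and the Size of Branch-and-Bound Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting $k$ of $p$ features in ridge regression is NP-hard already at rank $r=2$, and the known worst-case bound on the gap of the standard convex relaxation is linear in $r/k$. We determine what happens on Gaussian data. Let $L=\log(p/k)$. When $k$ exceeds a constant multiple of $r\log L$, rounding the relaxation and refitting has relative error $O(r^2/k^2)$. As $L$ and $k/(r\log L)$ grow, the relative integrality gap is asymptotic to $3(r-1)^2(\log L)^2/(8\pi^2k^2L)$. For a fixed ridge parameter and every $k\le p/100$, best-bound branch-and-bound solves the problem exactly with $p\,L^{O(r)}$ nodes. In the range of the asymptotic formula, every branching rule needs $L^{\Omega(r)}$ nodes.

## 1 Introduction

Sparse ridge regression fits a linear model with a limited number of features and shrinks their coefficients. Given $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$, $\lambda>0$ and an integer $k$, the problem is
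$$
\mathrm V_{\rm opt}(k):=\min_{\beta\in\mathbb R^p}\Big\{\tfrac1n\|y-X\beta\|^2+\lambda\|\beta\|^2:\ \|\beta\|_0\le k\Big\}.\tag{1}
$$
Its standard lower bound $\mathrm V_{\rm rel}(k)$ comes from the $k$-support norm relaxation, also called the perspective relaxation.

Yi and Li [22] recently studied (1) when the rank $r$ of $X$ is far below $p$. They proved NP-hardness for each fixed $r\ge2$, and showed that $\mathrm V_{\rm opt}(k)\le \frac{k}{k-r+1}\mathrm V_{\rm rel}(k)$ for $k\ge r$. Their experiments suggest that much more is true. The gaps of their binary redistribution algorithms lie far below this bound and depend little on $p$. For example, their Algorithm 3 has gaps between $0.030\%$ and $1.596\%$ for $p=5000$, $\lambda=0.1$, $r\in\{20,40,60\}$ and $k\in\{100,200\}$. Divided by $(r/k)^2$, all six values lie in $[0.027,0.045]$.

This raises two questions. How strong is the relaxation on typical low-rank data? Does low rank make typical instances exactly solvable, despite NP-hardness? We answer both for independent Gaussian features.

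### 1.1 Literature review

The closest work falls into three groups.

*Worst-Case Guarantees.* The relaxation appears in equivalent forms in [1, 18, 21]. Askari, d'Aspremont and El Ghaoui [2] related its quality to the rank through the Shapley–Folkman theorem. Yi and Li [22] obtained the tight sparsity bound $r+k-1$ and the ratio quoted above. Their two approximation guarantees both have error terms of order $r/k$.

*Exact Algorithms and Random Designs.* Perspective bounds drive several fast exact solvers [14, 15]. Bertsimas and Van Parys [5] observed that the practical difficulty of (1) changes sharply with $n$. Theory for Gaussian designs includes conditions under which relaxations recover a planted signal [18], gap bounds for a semidefinite relaxation [8], and estimates of the optimal residual with binary coefficients [12]. We know of no earlier result that determines the integrality gap or the tree size in the low-rank regime $k\ge r$.

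*Random Integer Programs.* For random knapsack problems with $p$ items, the gap is of order $(\log p)^2/p$ [13, 16]. Dyer and Frieze [10] extended the upper bound to a fixed number $m$ of constraints. Dey, Dubey and Molinaro [9] deduced that branch-and-bound trees have polynomial size, and Borst et al. [7] obtained size $p^{\mathrm{poly}(m)}$ on Gaussian data.

We borrow two ideas from these papers: repairing a rounded solution with a random subset sum, and bounding a tree by counting sets of small reduced cost. Two further tools are needed here. First, the objective is nonlinear, and we must control the selected columns although the dual solution depends on them. Second, the number of vectors in the subset sum must be linear in the dimension. The bounds of [4, 7] have a higher polynomial dependence, and the sharp result of [19] concerns the target zero.

### 1.2 Contributions and Organization

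Let $L=\log(p/k)$. Each result below holds with probability at least $1-e^{-Kr}$, for any prescribed constant $K$.

(i) **Quadratic approximation ratio.** For $k\ge Cr\log L$, every binary redistribution, refitted on its support, is a $(1+O(r^2/k^2))$-approximation. The bound is uniform in $\lambda\in(0,1]$ (Theorem 2).

(ii) **Exact integrality gap.** As $L$ and $k/(r\log L)$ tend to infinity, uniformly in $r\ge2$ and $\lambda\in(0,1]$,
$$
\frac{\mathrm V_{\rm opt}(k)}{\mathrm V_{\rm rel}(k)}-1=\Big(\frac{3}{8\pi^2}+o(1)\Big)\Big(\frac{r-1}{k}\Big)^2\frac{(\log L)^2}{L}.
$$
An upper bound of this order holds without passing to a limit (Theorem 3).

(iii) **Complexity of branch-and-bound.** For fixed $\lambda$ and every $k\le p/100$, best-bound branch-and-bound uses at most $p\,L^{O(r)}\le r^{O(r)}p^2$ nodes under any branching rule (Theorem 4). Thus the exponent of $p$ depends on neither $k$ nor $r$. For $Cr\log L\le k\le p/C$, every branching rule needs $L^{\Omega(r)}$ nodes (Theorem 5).

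*Organization:* Section 2 develops a change of measure that makes an approximate dual solution independent of the data. Section 3 treats the gap, Section 4 treats the trees, and Section 5 concludes. Appendix A contains the deferred proofs.

*Notation:* We write $[p]=\{1,\dots,p\}$, $X_i$ for the $i$-th column of $X$, and $\|\cdot\|$ for the Euclidean or operator norm. The letter $G$ denotes a standard normal variable. We set
$$\mu=n\lambda,\qquad d=r-1,\qquad L=\log(p/k),\qquad H=r\log L .$$
The symbols $c,C$ denote positive absolute constants, and $C_K$ denotes a constant depending only on $K$. All three may change from line to line.

We use Gaussian concentration, Sudakov's inequality, and the following standard facts (see [20]).

- The singular values of an $m\times d$ standard Gaussian matrix with $m\ge d$ lie in $\sqrt m\pm(\sqrt d+t)$, except with probability $2e^{-t^2/2}$.
- A cap of Euclidean radius $\rho$ on the unit sphere of $\mathbb R^{d+1}$ has normalized measure at most $(C\rho)^d$. For $\rho\le 1$, this sphere has a $\rho$-net of size at most $(C/\rho)^d$.

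## 2 Convex Relaxation and Anchors

This section expresses the objective in coordinates attached to a direction $w$. It then shows that $w$ can be treated as independent of $X$, at the cost of a factor $e^{O(r)}$ in probability.

### 2.1 Data Model and Reformulation

Throughout, $n=r\ge2$, $0<\lambda\le1$ and $1\le k\le p/100$. In particular, $\mu\le r$ and $L>4.6$. The entries of $X$ are independent standard normal variables, and $y$ is an independent uniform unit vector.

**Remark 1.** Our theorems are invariant under scaling $y$ and under rotating $X$ and $y$ together. They therefore hold for every fixed $y\ne0$.

They also hold for $y=\bar y(X)+\zeta$, where $\zeta\sim N(0,\sigma^2I)$ is independent of $X$ and $\bar y$ is any function with $\|\bar y\|^2\le Bn\sigma^2$. Indeed, the conditional density of $y$ is at most $(2e^B)^{r/2}$ times that of $N(0,2\sigma^2I)$, so it suffices to increase $K$. This includes the linear model $y=X\beta^\circ+\zeta$ with bounded signal-to-noise ratio, since $\|X\beta^\circ\|^2\le C_Kn\|\beta^\circ\|^2$ except with probability $e^{-Kr}$.

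Define
$$
P=\Big\{z\in[0,1]^p:\sum_iz_i=k\Big\},\qquad M(z)=\mu I+\sum_iz_iX_iX_i^\top,\qquad f(z)=y^\top M(z)^{-1}y .
$$
For binary $z$, the value of ridge regression on the support of $z$ is $\lambda f(z)$. Let $f_{\rm rel}$ be the minimum of $f$ over $P$, and $f_{\rm opt}$ its minimum over the binary points of $P$. Then $\mathrm V_{\rm rel}(k)=\lambda f_{\rm rel}$ and $\mathrm V_{\rm opt}(k)=\lambda f_{\rm opt}$ [21]. Expanding the last term below shows that, for every $v\in\mathbb R^r$,
$$
f(z)=2v^\top y-v^\top M(z)v+e^\top M(z)^{-1}e,\qquad e=M(z)v-y.\tag{2}
$$

Let $z^*$ minimize $f$ over $P$, and put $\alpha=M(z^*)^{-1}y$. We call $z\in P$ *tight* if it maximizes $\sum_iz_i(X_i^\top\alpha)^2$ over $P$. The first-order condition says that $z^*$ is tight. Applying (2) with $v=\alpha$ at another minimizer forces $e=0$, so $\alpha$ does not depend on the choice of $z^*$.

A *binary redistribution* is a binary point of $P$ that agrees with a minimizer $z^*$ on all its integral coordinates. It lies in the smallest face of $P$ containing $z^*$, and hence is tight. Algorithms 3 and 4 of [22] return such supports, with $z_i^*=\min\{1,|\beta_i^*|/\Delta(\beta^*)\}$ in their notation.

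### 2.2 Local Coordinates

**Definition 1 (Local coordinates).** Fix a unit vector $w$. Change the signs and the order of the columns so that
$$X_i=a_iw+g_i,\qquad a_1\ge\dots\ge a_p\ge0,\qquad g_i\perp w .$$
Let $z^0$ be the indicator of $[k]$, and set
$$\gamma_i=|a_i^2-a_k^2|,\qquad Y_w=M(z^0)w,\qquad R=w^\top Y_w=\mu+\sum_{i\le k}a_i^2 .$$
For $z\in P$, define its *reduced cost* and its *displacement* by
$$
D(z)=\sum_i\gamma_i|z_i-z_i^0|=\sum_i(z_i^0-z_i)a_i^2,\qquad s(z)=\sum_i(z_i-z_i^0)a_ig_i .
$$

Suppose $w$ is deterministic. Then, conditionally on $a=(a_i)$, the vectors $g_i$ are independent standard Gaussian vectors in $w^\perp\cong\mathbb R^d$.

**Lemma 1.** *For $z\in P$, we have $M(z)w=Y_w-D(z)w+s(z)$. If $y=Y_w+b$ with $b\perp w$, then*
$$
f(z)=R+D(z)+e^\top M(z)^{-1}e,\qquad e=s(z)-b-D(z)w.\tag{3}
$$
*In particular, $f_{\rm rel}\ge R$.*

*Proof.* The first claim follows from $(M(z)-M(z^0))w=\sum_i(z_i-z_i^0)a_iX_i$. For the second, take $v=w$ in (2), and use $w^\top y=R$ and $w^\top M(z)w=R-D(z)$. ∎

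A good support therefore has small reduced cost and a displacement close to $b$. The next two lemmas control these two terms for a deterministic $w$.

**Lemma 2.** *Let $k\ge r$, $0<\eta\le1/20$ and $1\le\xi\le\eta k$. With probability at least $1-5e^{-\eta\xi}$, the following hold for all $i$, where $j=|i-k|$.*

(i) *$L\le a_k^2\le2L+1$ and $|R-2kL|\le k(\log L+6)$.*

(ii) *If $j\le\eta k$, then $L/4\le a_i^2\le4L$ and $|k\gamma_i-2j|\le C\big((\eta+1/L)j+\xi\big)$.*

(iii) *If $j\ge4\xi$, then $\gamma_i\ge\frac14\log(1+j/k)$. Consequently,*
$$\sum_ie^{-\gamma_i/\theta}\le9\xi+16k\theta\qquad\text{for }0<\theta\le1/8.\tag{4}$$

*Proof.* See Appendix A.1. ∎

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge Cr$, and condition on any $a$ with $a_k\ge1$. With probability at least $1-e^{-c_0k}$, we have*
$$
f(z)\le R+D(z)+\frac{D(z)^2+\|s(z)-b\|^2}{c_0k}\tag{5}
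$$
*for every $y=Y_w+b$ with $b\perp w$, and every $z\in P$ that equals $1$ on all but at most $c_0k$ indices of $[k]$.*

*Proof.* See Appendix A.2. ∎

### 2.3 A Change of Measure

We first measure how much the selected columns can change when $w$ moves. For $u\in[0,1]^p$, let
$$
N(u)=\max_{\|v\|=1}\sum_i\frac{u_ia_i|g_i^\top v|}{\sqrt L},\qquad
\Xi(w)=\max_{u\in[0,1]^p}\Big\{\|u\|_1+3N(u)-\frac kr\sum_i\gamma_iu_i\Big\}.
$$

**Lemma 4.** *There is an absolute constant $C_0$ such that, for every fixed $w$ and $r\le\xi\le k/20$,*
$$\Pr\big(a_k^2<L\ \text{ or }\ \Xi(w)>C_0\xi\big)\le6e^{-\xi/20}.$$

*Proof.* Condition on an $a$ satisfying Lemma 2 with $\eta=1/20$. By convexity, the maximum defining $\Xi$ is attained at a binary $u$. Restricting $v$ to a $\frac12$-net of the unit sphere of $w^\perp$, of size at most $5^d$, loses at most a factor $2$ in $N(u)$. Since $\mathbb Ee^{t|G|}\le2e^{t^2/2}$, summing over the net and over binary $u$ gives
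$$
\mathbb E\big[e^{\Xi}\mid a\big]\le5^d\prod_i\Big(1+2\exp\big(1+18a_i^2/L-k\gamma_i/r\big)\Big).
$$
We have $18a_i^2/L\le40+4\gamma_i\le40+k\gamma_i/(2r)$. Thus (4) with $\theta=2r/k$ bounds the right side by $e^{C\xi}$. Markov's inequality completes the proof. ∎

**Definition 2 (Anchor).** Let $A\ge1$. A unit vector $w$ is an *$A$-anchor* of $(X,y)$ if $R\ge kL$ and, after a positive rescaling of $y$:

- (A1) $y=Y_w+b$ with $b\perp w$ and $\|b\|\le Ar\sqrt L$;
- (A2) $f_{\rm rel}\le R+Ar^2/k$;
- (A3) every tight $z$ satisfies $\|z-z^0\|_1\le Ar$, $D(z)\le Ar^2/k$ and $\|s(z)\|\le Ar\sqrt L$.

In the *anchored model*, $w$ is fixed, $X$ is Gaussian, and $y=Y_w+b$. Here $b$ is independent of $X$ and uniform in the ball of radius $Ar\sqrt L$ in $w^\perp$.

**Theorem 1.** *For every $K\ge1$ there are constants $A$ and $K'$ such that the following holds when $k\ge C_KH$. Let $\mathcal E$ be a measurable set of instances that is invariant under positive scaling of $y$. Suppose that, for every $w$, the anchored model satisfies*
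$$\Pr\big((X,y)\in\mathcal E\text{ and $w$ is an $A$-anchor}\big)\le20e^{-K'r}.$$
*Then $\Pr(\mathcal E)\le e^{-Kr}$ in the original model.*

*Proof.* Let $\varepsilon=r/(k\sqrt L)$. Fix a set $\mathcal W$ of at most $(C/\varepsilon)^d$ unit vectors such that every nonzero vector is a positive multiple of some $w+\delta$, with $w\in\mathcal W$, $\delta\perp w$ and $\|\delta\|\le\varepsilon$.

Let $\mathcal G$ be the event that $\|M(z)\|\le CkL$ for all $z\in P$, and that $a_k^2\ge L$ and $\Xi(w)\le C_0k/20$ for all $w\in\mathcal W$. For the first condition, use convexity and a union bound over the at most $e^{k(L+1)}$ supports. For the second, use Lemma 4. This gives
$$\Pr(\mathcal G^c)\le e^{-k}+6|\mathcal W|e^{-k/400}.$$
Since $\log|\mathcal W|\le r\log(Ck/r)+H/2$, this is at most $e^{-Kr}/3$ when $k\ge C_KH$.

**Step I:** deterministic bounds on $\mathcal G$. Choose $w\in\mathcal W$ and rescale $y$ so that $\alpha=w+\delta$ as above. Let $z$ be tight and put $u=|z-z^0|$. Tightness gives $\sum_i(z_i^0-z_i)(a_i+g_i^\top\delta)^2\le0$. Using $u\le z+z^0$, we obtain
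$$
D(z)\le\sum_iu_i\big(2a_i|g_i^\top\delta|+(g_i^\top\delta)^2\big)\le2\varepsilon\sqrt L\,N(u)+CkL\varepsilon^2=\frac rk\big(2N(u)+Cr\big).
$$
The definition of $\Xi=\Xi(w)$ now yields
$$
\|u\|_1+N(u)\le\Xi+Cr,\qquad D(z)\le \frac{Cr(\Xi+r)}{k},\qquad\|s(z)\|\le\sqrt L\,N(u).\tag{6}
$$
Since $y=M(z^*)(w+\delta)$, Lemma 1 gives
$$
\|y-Y_w\|=\|M(z^*)\delta-D(z^*)w+s(z^*)\|\le C\sqrt L\,(\Xi+r).\tag{7}
$$

**Step II:** an anchor exists. We have $\|Y_w\|\ge R\ge kL$. By (7), the direction of $y$ lies in a cap of radius $C\varepsilon(\Xi+r)/r$ that is determined by $X$ and $w$. This direction is uniform and independent of $X$.

Split according to $C_0jr<\Xi(w)\le C_0(j+1)r$, noting that only $jr\le k/20$ can occur on $\mathcal G$. By Lemma 4, the probability that $\mathcal G$ holds and the chosen $w$ has $\Xi(w)>C_0j_0r$ is at most
$$
|\mathcal W|\sum_{j\ge j_0}6e^{-jr/20}(C\varepsilon j)^d\le6\sum_{j\ge j_0}\big(Cje^{-j/20}\big)^r .
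$$
This is at most $e^{-Kr}/3$ for a suitable $j_0=j_0(K)$.

In the remaining case, $\Xi\le C_Kr$, and (6) gives (A3). Put $\nu=R/(w^\top y)$. By (7), $|\nu-1|\le C_Kr\sqrt L/R\le1$. As $\|y\|\le CkL$, the vector $\nu y$ satisfies (A1). Next, (2) with $v=w$ gives
$$
f(z^*)=2w^\top y-R+D(z^*)+\delta^\top M(z^*)\delta\le\frac{(w^\top y)^2}{R}+\frac{C_Kr^2}{k}.
$$
Multiplying by $\nu^2$ proves (A2) for $\nu y$. Hence $w$ is an $A$-anchor for some $A=A(K)$.

**Step III:** comparison of the two models. Fix $X$ and $w$ with $R\ge kL$. The map $b\mapsto(Y_w+b)/\|Y_w+b\|$ is $1/(kL)$-Lipschitz on $w^\perp$. Also, the area of the unit sphere exceeds the volume of the $d$-dimensional unit ball. Thus a set occupying a fraction $q$ of the ball in (A1) is mapped to a set of normalized measure at most $(A\varepsilon)^dq$.

Take expectations over $X$ and sum over $\mathcal W$. We conclude that
$$\Pr(\mathcal E)\le\tfrac23e^{-Kr}+20(CA)^de^{-K'r},$$
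which is at most $e^{-Kr}$ for large $K'$. ∎

From now on, $K$, $A$ and $K'$ are fixed as in Theorem 1. An event in the anchored model is *likely* if it fails with probability at most $e^{-K'r}$. We use the same word for intersections of such events; each theorem below uses fewer than twenty in total. The conclusions of Lemma 2 with $\xi=(K'+1)r/\eta$, and of Lemma 3, are likely. We assume them in every argument in the anchored model, with $\eta=1/20$ unless stated otherwise.

## 3 The Integrality Gap

This section first bounds the error of rounding. It then improves the rounded support by exchanging columns near the threshold, and finds the exact cost of the best exchange.

### 3.1 Binary Redistribution

**Theorem 2.** *Let $k\ge C_KH$. With probability at least $1-e^{-Kr}$, every binary redistribution $z$ satisfies*
$$\lambda f(z)\le\Big(1+C_K\frac{r^2}{k^2}\Big)\mathrm V_{\rm rel}(k).$$

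*Proof.* By Theorem 1, we may work in the anchored model and assume that $w$ is an anchor. Since $z$ is tight and binary, (A3) shows that (5) applies. Conditions (A1) and (A3) then give $f(z)\le R+C_Kr^2L/k$. Finally, $f_{\rm rel}\ge R\ge kL$. ∎

### 3.2 Random Subset Sums

We use the following extension of Borell's noise stability theorem [6].

**Neeman's inequality [17].** *Let $Z_1,\dots,Z_T$ be jointly Gaussian standard normal vectors in $\mathbb R^d$ with $\mathbb EZ_iZ_j^\top=m_{ij}I_d$ and $m_{ij}\ge0$. For Borel sets $E_i$, choose $t_i$ with $\Pr(G\le t_i)=\Pr(Z_i\in E_i)$. Then*
$$\Pr(Z_i\in E_i\text{ for all }i)\le\Pr\big((Z_i)_1\le t_i\text{ for all }i\big).$$

It reduces a subset sum problem in any dimension to a one-dimensional maximum.

**Lemma 5.** *There is an absolute constant $c_1>0$ with the following property. Consider $m$ groups of $q\ge2$ random vectors in $\mathbb R^d$. All vectors are independent, and each has a law $N(0,\sigma^2I_d)$ with its own $\sigma\in[1/2,2]$. Let $E$ be a Borel subset of the ball of radius $\rho$ about the origin, whose volume is at least that of a ball of radius $\rho_0$. Suppose that*
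$$
d\log\frac{3\sqrt{md}}{\rho_0}+\frac{2\rho^2}{m}\le c_1m\log q.\tag{8}
$$
*Then, with probability at least $1-q^{-c_1m}$, one can choose one vector from each group so that their sum lies in $E$.*

*Proof.* Each of the $q^m$ sums is an isotropic Gaussian vector with coordinate variance in $[m/4,4m]$. A ball of radius $\rho_0$ has volume at least $(2\rho_0/\sqrt d)^d$. By (8), each sum lies in $E$ with probability at least
$$
(2\rho_0/\sqrt d)^d(8\pi m)^{-d/2}e^{-2\rho^2/m}\ge q^{-c_1m}\ge\Pr(G>t),\qquad t:=\sqrt{2c_1m\log q}.
$$
The normalized sums have nonnegative correlations. Apply Neeman's inequality to the rescaled complements of $E$. It shows that the probability that all sums miss $E$ is at most $\Pr(U\le2\sqrt m\,t)$, where $U$ is the largest first coordinate of any sum.

The variable $U$ is the sum, over the groups, of the largest first coordinate in the group. Sudakov's inequality gives $\mathbb EU\ge cm\sqrt{\log q}$. Moreover, $U$ is a $2\sqrt m$-Lipschitz function of independent standard normal variables. For small $c_1$, we have $2\sqrt m\,t\le\mathbb EU/2$, and Gaussian concentration bounds the probability by $q^{-c_1m}$. ∎

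**Proposition 1.** *If $k\ge C_KH$, it is likely that $f_{\rm opt}\le R+C_KH^2/k$.*

*Proof.* Let $m=\lceil BH\rceil$, where $B\ge1$ will depend only on $K$. Remove the indices $I=\{k-m+1,\dots,k\}$ from $[k]$, and split $\{k+1,\dots,k+2m\}$ into $m$ pairs. Put
$$b'=\Big(b+\sum_{i\in I}a_ig_i\Big)\Big/\sqrt L .$$
It is likely that $\|b'\|\le C_K\sqrt{mr}$, with $C_K$ independent of $B$.

Condition on $a$ and $b'$. Apply Lemma 5 with $q=2$ to the paired vectors $a_ig_i/\sqrt L$, taking for $E$ the ball of radius $r/\sqrt L$ about $b'$. The left side of (8) is at most $r\log(3\sqrt{mL/r})+C_Kr$. For large $B$, condition (8) holds and success is likely.

Adding the chosen columns gives a binary $z\in P$ with $\|s(z)-b\|\le r$. Lemma 2(ii) gives $D(z)\le Cm(m+\xi)/k\le C_KH^2/k$. Now apply (5). ∎

### 3.3 The Exact Constant

Define
$$h=\frac d2\log L,\qquad\omega=\frac{3h}{\pi^2},\qquad\Gamma=\frac{h\omega}{k}=\frac{3h^2}{\pi^2k}.$$
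The idea is that about $e^h$ displacements are needed to approximate a typical $b$, and that about $e^h$ supports have reduced cost at most $\Gamma$. Since $\gamma_{k\pm j}\approx2j/k$, the latter count is a count of integer partitions. The constant comes from
$$
\int_0^\infty\log(1+e^{-x})\,dx=\int_0^\infty\frac{x\,dx}{1+e^x}=\frac{\pi^2}{12}.\tag{9}
$$

In this subsection, $\eta>0$ is fixed and smaller than an absolute constant. We take $L$ and $k/H$ sufficiently large in terms of $K$ and $\eta$. The notation $o(\cdot)$ refers to this limit and is uniform in $r$, while constants in $O(\cdot)$ are absolute. Note that $H/4\le h\le H/2$, $\xi=o(h)$ and $r\log\log L=o(h)$.

**Proposition 2.** *It is likely that $f_{\rm opt}>R+(1-\sqrt\eta)\Gamma$.*

*Proof.* Let $\mathcal Z$ be the set of binary $z\in P$ with $D(z)\le(1-\sqrt\eta)\Gamma$. It depends only on $a$. With $\theta=2\omega/k$, we have $\Gamma/\theta=h/2$, and therefore
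$$\log|\mathcal Z|\le(1-\sqrt\eta)\frac h2+\sum_i\log\big(1+e^{-\gamma_i/\theta}\big).$$
For $j=|i-k|\le\eta k$, Lemma 2(ii) gives $\gamma_i/\theta\ge((1-O(\eta))j-C\xi)/\omega$. By (9), these indices contribute at most
$$O(\xi)+(1+O(\eta))\frac{\pi^2\omega}{6}=(1+O(\eta))\frac h2 .$$
The other indices have $\gamma_i\ge\eta/8$ by Lemma 2(iii). They contribute at most $e^{-\eta/(16\theta)}\sum_ie^{-\gamma_i/(2\theta)}$, which is $o(h)$ by (4). Hence $\log|\mathcal Z|\le(1-\sqrt\eta/3)h$.

Since $|\mathcal Z|\le e^k$, a union bound shows that the following is likely: $v^\top M(z)v\le Ck\|v\|^2$ for all $z\in\mathcal Z$ and $v\perp w$.

Suppose now that a binary $z\in P$ has $f(z)\le R+(1-\sqrt\eta)\Gamma$. By (3), $z\in\mathcal Z$. Taking $v=s(z)-b$, the Cauchy–Schwarz inequality gives
$$
\|v\|^4=(v^\top e)^2\le\big(v^\top M(z)v\big)\big(e^\top M(z)^{-1}e\big)\le Ck\Gamma\|v\|^2 .
$$
Thus $b$ lies within distance $CH$ of one of the points $s(z)$, $z\in\mathcal Z$. As $b$ is uniform and independent of $X$, this has probability at most
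$$
|\mathcal Z|\Big(\frac{CH}{r\sqrt L}\Big)^d=|\mathcal Z|\,e^{-h+o(h)}\le e^{-\sqrt\eta\,h/4}\le e^{-K'r}.\qquad∎
$$

**Proposition 3.** *It is likely that $f_{\rm opt}\le R+(1+O(\sqrt\eta))\Gamma$.*

*Proof.* **Step I:** many cheap supports. We use the independent model for partitions into distinct parts [11]. Let $J=\lceil\omega/\sqrt\eta\rceil$. Form a random set $S\subseteq[J]$ by including each $j$ independently with probability $1/(1+e^{j/\omega})$. A given set has probability $Z^{-1}\exp(-\sum_{j\in S}j/\omega)$, where $Z=\prod_{j\le J}(1+e^{-j/\omega})$. By (9),
$$
\log Z=(1+O(\eta))\frac h4,\qquad\mathbb E\sum_{j\in S}j=(1+O(\eta))\frac{h\omega}4,\qquad\operatorname{Var}\sum_{j\in S}j=O(\omega^3).
$$
By Chebyshev's inequality, at least half of the probability lies on sets whose sum is $(1+O(\eta))h\omega/4$. There are thus at least $e^{(1-O(\eta))h/2}$ such sets. A fraction at least $1/(J+1)=e^{-o(h)}$ of them have a common cardinality.

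For two sets $S,S'$ in this class, remove $\{k+1-j:j\in S\}$ from $[k]$ and add $\{k+j:j\in S'\}$. This produces at least $e^{(1-O(\eta))h}$ binary points of $P$. By Lemma 2(ii), each has
$$D(z)\le(1+O(\eta))\Gamma+O(J\xi/k)=(1+O(\eta))\Gamma .$$
A Hamming ball of radius $r$ contains at most $(2eJ/r)^r=e^{o(h)}$ of these points. We can therefore choose greedily a subfamily $\mathcal Z$ with pairwise Hamming distances at least $r$ and $|\mathcal Z|=\lceil e^{(1-C_1\eta)h}\rceil$, where $C_1\ge1$ is absolute.

**Step II:** their displacements are spread out. For distinct $z,z'\in\mathcal Z$, the vector $s(z)-s(z')$ is isotropic Gaussian with coordinate variance at least $rL/4$. Hence
$$\Pr\big(\|s(z)-s(z')\|\le2r\big)\le(C/\sqrt L)^d=e^{-h+o(h)}.$$
Call $z$ *bad* if this occurs for some $z'\ne z$, or if $\|s(z)\|>C_K\sqrt{JrL}$. For a suitable $C_K$, each $z$ is bad with probability at most $e^{-K'r}/2$. By Markov's inequality, it is likely that at least half of $\mathcal Z$ is not bad.

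**Step III:** hitting the target. Let $m=\lceil C_2\eta h\rceil$, with $C_2$ absolute. Remove the further indices $I=\{k-J-m+1,\dots,k-J\}$, and split $\{k+J+1,\dots,k+J+2m\}$ into pairs. Let $E$ be the union of the balls of radius $r/\sqrt L$ with centers
$$\Big(b-s(z)+\sum_{i\in I}a_ig_i\Big)\Big/\sqrt L,\qquad z\in\mathcal Z\text{ not bad}.$$
Given $a$, the set $E$ is independent of the paired vectors. The balls are disjoint, so we may take $\rho_0=\frac r2L^{-C_1\eta/2}$ in Lemma 5. It is likely that we may take $\rho^2=C_K(J+m)r$.

The left side of (8) is then at most $C_1\eta h+o(h)$. So (8) holds with $q=2$ when $C_2$ is large, and success is likely. We obtain a binary $\hat z\in P$ with $\|s(\hat z)-b\|\le r$ and
$$D(\hat z)\le(1+O(\eta))\Gamma+O\big(m(J+m+\xi)/k\big)=(1+O(\sqrt\eta))\Gamma .$$
Since $(D(\hat z)^2+r^2)/k=o(\Gamma)$, inequality (5) completes the proof. ∎

**Theorem 3.** *Let $K\ge1$. Each of the following holds with probability at least $1-e^{-Kr}$.*

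(i) *If $k\ge C_Kr\log L$, then*
$$\frac{\mathrm V_{\rm opt}(k)}{\mathrm V_{\rm rel}(k)}-1\le C_K\frac{r^2(\log L)^2}{k^2L}.$$

(ii) *Let $\epsilon\in(0,1)$. If $p/k$ and $k/(r\log L)$ exceed a constant depending only on $K$ and $\epsilon$, then*
$$\frac{\mathrm V_{\rm opt}(k)}{\mathrm V_{\rm rel}(k)}-1\in[1-\epsilon,\,1+\epsilon]\cdot\frac{3(r-1)^2(\log L)^2}{8\pi^2k^2L}.$$

*Proof.* By Theorem 1, we may work in the anchored model and assume that $w$ is an anchor. Part (i) follows from Proposition 1 and $f_{\rm rel}\ge R\ge kL$.

For part (ii), Lemma 1 and (A2) give $f_{\rm rel}=R+o(\Gamma)$, and Lemma 2(i) gives $R=(2+o(1))kL$. By Propositions 2 and 3, the relative gap is $(1+O(\sqrt\eta))\Gamma/(2kL)$. Choose $\eta$ small in terms of $\epsilon$. ∎

## 4 Branch-and-Bound Trees

This section converts the estimates of $f_{\rm opt}-R$ into upper and lower bounds on the work of an exact solver.

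**Definition 3 (Branch-and-bound tree).** The root is $P$. Branching a node on a coordinate $i$ that is not yet fixed creates two children, with $z_i=0$ and $z_i=1$. The *bound* of a node is the minimum of $f$ over it, or $+\infty$ if it is empty. A tree is *complete* if every leaf has bound at least $f_{\rm opt}$. It is *lean* if every branched node has bound at most $f_{\rm opt}$.

Every tree that certifies optimality is complete. The best-bound rule, which always processes an open node of smallest bound, produces a lean tree. Indeed, until an optimal support is found, some open node contains one. Afterwards, every node with a larger bound is pruned.

### 4.1 Upper Bound

**Theorem 4.** *Let $1\le k\le p/100$. With probability at least $1-e^{-Kr}$, every lean tree has at most $p\,(L/\lambda)^{C_Kr}$ nodes. If $k\ge C_Kr\log L$, the bound improves to $p\,L^{C_Kr}$.*

*Proof.* Suppose that $k\ge C_KH$, and pass to the anchored model by Theorem 1. For a node, let $F$ be the set of coordinates that have been fixed to the value opposite to $z^0$. Within a given tree, $F$ determines which child to follow at each step. Hence $F$ and the depth determine the node.

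A branched node contains a point $z$ with $f(z)\le f_{\rm opt}$. By (3) and Proposition 1,
$$\sum_{i\in F}\gamma_i\le D(z)\le f_{\rm opt}-R\le C_KH^2/k .$$
Take $\theta=H/k$. By (4), the number of such sets $F$ is at most
$$e^{C_KH}\prod_i\big(1+e^{-\gamma_i/\theta}\big)\le e^{C_KH+9\xi+16H}.$$
A branched node has one of at most $p$ depths, and it has two children. Since $e^H=L^r$, the claim follows. The case $k<C_KH$ is proved in Appendix A.3. ∎

Since $(\log p)^m\le m!\,p$ for every positive integer $m$, the bound is at most $r^{O(r)}p^2$ for fixed $\lambda$ and $K$.

### 4.2 Lower Bound

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds when $C_Kr\log L\le k\le p/C_K$. With probability at least $1-e^{-Kr}$, every complete tree has at least $L^{cr}$ leaves.*

*Proof.* We again pass to the anchored model. By Proposition 2 with a small absolute $\eta$, it is likely that $f_{\rm opt}>R+\Gamma/2$.

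Let $m=\lceil c_2H\rceil$ for a small absolute constant $c_2$. Taking $p/k$ large makes $m/r$ as large as we wish. For $t\in[0,1]^m$, define $z(t)\in P$ by
$$z_{k+j}=t_j,\qquad z_{k+1-j}=1-t_j\qquad(j\in[m]),$$
and by $z_i=z_i^0$ elsewhere. Then $D(z(t))\le Cm^2/k$, and
$$s(z(t))=\sqrt L\sum_jt_jv_j,\qquad v_j=\big(a_{k+j}g_{k+j}-a_{k+1-j}g_{k+1-j}\big)/\sqrt L .$$
If $c_2$ is small enough, (5) shows that
$$s(z(t))=b\quad\Longrightarrow\quad f(z(t))\le R+Cm^2/k<f_{\rm opt}.\tag{10}$$

The $v_j$ are independent isotropic Gaussian vectors with coordinate variances in $[1/2,8]$. It is likely that every unit vector $u\perp w$ satisfies
$$\sum_j(v_j^\top u)^2\le Cm,\qquad\sum_j(v_j^\top u)_+\ge m/8 .$$
The first inequality is a singular value bound. For the second, the sum has mean at least $m/4$ for each fixed $u$, and exceeds $m/5$ except with probability $e^{-cm}$. By the first inequality, it is $Cm$-Lipschitz in $u$. A union bound over a net of size $C^d$ therefore suffices.

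Now fix arbitrary binary values of $t_j$ on a set $F\subseteq[m]$ with $|F|\le c_3m$. As the other coordinates range over $[0,1]$, the sums $\sum_jt_jv_j$ form a compact convex set. Its support function in any unit direction $u$ is at least
$$
\sum_j(v_j^\top u)_+-\sum_{j\in F}|v_j^\top u|\ge\frac m8-C\sqrt{c_3}\,m\ge\frac m{16}\ge Ar ,
$$
for a small absolute $c_3$ and large $m/r$. The set therefore contains $b/\sqrt L$. By (10), the partial assignment extends to a point with $f(z(t))<f_{\rm opt}$.

Walk down any complete tree as follows. At a coordinate outside the $m$ pairs, follow $z^0$. At a coordinate whose $t_j$ is already determined, follow that value. Otherwise choose either child freely, which determines $t_j$. While at most $c_3m$ free choices have been made, the current node has bound below $f_{\rm opt}$ and cannot be a leaf. Distinct sequences of choices lead to disjoint subtrees. Hence there are at least $2^{c_3m}\ge L^{cr}$ leaves. ∎

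**Remark 2.** Perspective-based variable fixing [3] does not avoid this bound. A fixing step is a branching in which one child is pruned at once. In the proof, both children have bound below $f_{\rm opt}$ at each of the first $\lfloor c_3m\rfloor$ free choices.

## 5 Conclusion

On Gaussian data, the rank controls both the strength of the relaxation and the cost of solving sparse ridge regression exactly. The gap is quadratic in $r/k$. In the range of Theorem 5, branch-and-bound trees have size polynomial in $p$ exactly when $r\log\log(p/k)=O(\log p)$.

The constants have not been optimized, and the limit in Theorem 3(ii) is approached very slowly. The proofs also use independence of the features. Correlated designs, the sharp constant in the exponent of the tree size, and branching on general disjunctions remain open.

## A Proofs

### A.1 Proof of Lemma 2

Let $\Lambda(x)=-\log\Pr(G^2>x)$. The standard bounds on Mills' ratio give
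$$\tfrac12\le\Lambda'(x)\le\tfrac12(1+1/x),\tag{11}$$
and we have $\Lambda(1)<1.15$. Thus $x/2\le\Lambda(x)\le x/2+\frac12\log x+0.65$ for $x\ge1$.

Let $T_0=0,T_1,\dots,T_{p+1}$ be the partial sums of independent exponential variables of mean $1$. By the usual representation of uniform order statistics, we may assume that $\Lambda(a_i^2)=\log(T_{p+1}/T_i)$.

We have $\mathbb Ee^{\pm\eta(T_1-1)}\le e^{\eta^2}$. Apply the maximal inequality for nonnegative supermartingales, with both signs and in both directions from $k$. Except with probability $4e^{-\eta\xi}$, it gives
$$|T_i-T_k-(i-k)|\le\eta|i-k|+\xi\qquad(0\le i\le p+1).\tag{12}$$
Moreover, $\sum_{i<k}\log(T_k/T_i)$ has the law of a sum of $k-1$ independent exponential variables. It is at most $2k$, except with probability $e^{-k/4}\le e^{-\eta\xi}$. Assume both events.

(i) By (12), $|T_k-k|\le2\eta k$ and $|\Lambda(a_k^2)-L|\le1/4$. Hence
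$$L\le2L-\log L-3\le a_k^2\le2L+1 .$$
By (11), $\gamma_i\le2|\log(T_i/T_k)|$, so $\sum_{i<k}\gamma_i\le4k$. The bound on $R=\mu+ka_k^2+\sum_{i<k}\gamma_i$ follows because $\mu\le k$.

(ii) For $j\le\eta k$, (12) gives $\gamma_i\le1$, which proves the bounds on $a_i^2$. It also gives $k|\log(T_i/T_k)|=j+O(\eta j+\xi)$. Between $a_i^2$ and $a_k^2$, we have $\Lambda'=\frac12+O(1/L)$. The estimate of $k\gamma_i$ follows.

(iii) For $j\ge4\xi$, (12) gives $|T_i-T_k|\ge0.7j$ and $T_k\le1.1k$. Thus $|\log(T_i/T_k)|\ge\frac12\log(1+j/k)$. Also, $|\log(T_i/T_k)|\le2\gamma_i$. If $a_i^2\ge1$, this follows from (11). Otherwise $\gamma_i>3$, and the left side is at most $\Lambda(1)+\gamma_i$. This proves the lower bound on $\gamma_i$. Finally,
$$
\sum_ie^{-\gamma_i/\theta}\le8\xi+1+2\int_0^\infty(1+x/k)^{-1/(4\theta)}dx\le9\xi+16k\theta.\qquad∎
$$

### A.2 Proof of Lemma 3

Fix $S\subseteq[k]$ with $|S|\ge k/2$, and let $W$ be the matrix with rows $g_i^\top$, $i\in S$. Let $\Pi$ be the projection onto the orthogonal complement of $a_S$. Except with probability $4e^{-k/200}$, we have $\|W\|\le2\sqrt k$, and the least singular value of $\Pi W$ on $w^\perp$ is at least $\sqrt k/2$.

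Write $v=v_0w+v'$ with $v'\perp w$. Then
$$
\|X_S^\top v\|=\|v_0a_S+Wv'\|\ge\max\Big\{\tfrac12\sqrt k\,\|v'\|,\ \sqrt{k/2}\,|v_0|-2\sqrt k\,\|v'\|\Big\}.
$$
It follows that $X_SX_S^\top\succeq(k/54)I$.

At most $(e/c_0)^{c_0k}$ subsets of $[k]$ omit no more than $c_0k$ indices. For small $c_0$, a union bound shows that, with probability at least $1-e^{-c_0k}$, we have $M(z)\succeq c_0kI$ for every $z$ in the statement. Substitute this into (3), where $\|e\|^2=D(z)^2+\|s(z)-b\|^2$. ∎

### A.3 Proof of Theorem 4 for Small $k$

Suppose that $k<C_KH$. We work in the original model and use local coordinates at $w=y$, which is independent of $X$. Define $\tau>0$ by $\Lambda(\tau^2)=L$, so that $L\le\tau^2\le2L$.

Put $H_\lambda=r\log(L/\lambda)$. Let $q\ge2$ be the least integer with $k\log q\ge BH_\lambda$, where $B=B(K)$ is large. Then $k\log q\le C_KH_\lambda$.

A node of a given tree is determined by its depth and the set $F$ of coordinates fixed to $1$. It thus suffices to show that branched nodes give at most $e^{C_KH_\lambda}$ different sets $F$.

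If $2\log(4q)>\tau^2$, this is immediate. In that case $kL\le C_KH_\lambda$, and there are at most $e^{k(L+1)}$ sets of size at most $k$. So assume that $2\log(4q)\le\tau^2$.

**Step I:** a good support. By (11), the number of indices with $a_i^2\ge\tau^2-2\log(4q)$ is binomial with mean at least $4kq$. It is at least $kq$, except with probability $e^{-kq}$. Split $kq$ such indices into $k$ groups of size $q$.

Apply Lemma 5 to their vectors $g_i$, taking for $E$ the ball of radius $\sqrt{k\mu}/\tau$ about the origin. The left side of (8) is at most $r\log(3\tau/\sqrt\lambda)+r\le CH_\lambda$, so (8) holds for large $B$. Except with probability $q^{-c_1k}$, we obtain a set $S$ of $k$ indices with $\|\sum_{i\in S}g_i\|^2\le k\mu/\tau^2$.

Give all columns in $S$ the same coefficient $t$, and write $\Sigma=\sum_{i\in S}a_i$. Then
$$
f_{\rm opt}\le\min_t\Big\{\frac{(1-t\Sigma)^2}{\mu}+t^2k(1+\tau^{-2})\Big\}
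=\Big(\mu+\frac{\Sigma^2}{k(1+\tau^{-2})}\Big)^{-1}.
$$
Consequently, $1/f_{\rm opt}\ge\mu+k\big(\tau^2-2\log(4q)-1\big)$.

**Step II:** counting nodes. The Cauchy–Schwarz inequality gives $1/f(z)\le\mu+\sum_iz_ia_i^2$. A branched node therefore contains a point $z$ with $\sum_iz_i(\tau^2-a_i^2)\le k(2\log(4q)+1)$. Hence
$$
\sum_{i\in F}(\tau^2-a_i^2)_+\le C_KH_\lambda+Q,\qquad Q:=\sum_i(a_i^2-\tau^2)_+ .
$$
The number of such sets $F$ is at most $e^{C_KH_\lambda+Q}Z$, where $Z=\prod_i\big(1+e^{-(\tau^2-a_i^2)_+}\big)$.

For $x\ge0$, (11) and $\Lambda(2)<2$ give
$$p\Pr(G^2>\tau^2+x)\le ke^{-x/2},\qquad p\Pr(G^2>\tau^2-x)\le ke^{2+3x/4}.$$
Integrating these bounds and using the independence of the columns, we obtain $\mathbb Ee^{Q/4}\le e^k$ and $\mathbb EZ\le e^{Ck}$. By Markov's inequality, $Q+\log Z\le C_KH_\lambda$, except with probability $e^{-Kr}/2$. For large $B$, the two failure probabilities in Step I also sum to at most $e^{-Kr}/2$. ∎
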